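# The price of a nonlinear shared constraint in online generalized Nash equilibrium seeking with scalar actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the dynamic regret bounds of Lu, Li and Wang for online distributed generalized Nash equilibrium seeking can be improved. Actions are scalar, and each cost function is accessed through a bounded number of gradient evaluations. As in their work, the game is strongly monotone, gradients are bounded, and a player's gradient need be Lipschitz only in the other players' actions. Let $T$ be the learning time and $\Theta\ge1$ a bound on the path length of the variational equilibrium. For affine shared constraints, we give a distributed algorithm with regret $\mathcal O(\Theta\log T)$ and bounded violation. For convex constraints with a Slater point, we give one with regret and violation $\mathcal O(\sqrt{T\Theta})$. The constants depend on the number of players, the graph and the constraints. We then show that the gap between these rates is unavoidable. In a four-player game with two capacity constraints, adding a term $\nu x_1^2$ to one constraint forces every deterministic algorithm to incur regret or violation of order $\sqrt{T\Theta}$, for every $0<\nu\le1/2$ and $\Theta\le\nu^2T$. With five players, randomized algorithms incur order $T^{1/4}\sqrt\Theta$ with constant probability.

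## I. Introduction

When selfish agents draw on common resources, as in power grids and communication networks, the natural operating point is a generalized Nash equilibrium (GNE). If costs change over time and become known only after decisions are made, this point moves and has to be followed online.

In [1], Lu, Li and Wang formulate this problem for players who communicate over a graph and share nonlinear convex inequality constraints. Performance is measured by individual dynamic regrets and by constraint violation. For both, they state the bound $\mathcal O(T^{1/2+\eta}\sqrt{1+\Theta_T}+T^{1-\eta/2})$, where $0<\eta<1/2$ and $\Theta_T$ is the path length of the variational GNE. The best choice of $\eta$ gives $T^{5/6}(1+\Theta_T)^{1/6}$. They identify the nonlinearity of the constraints as a source of difficulty, and leave lower bounds open.

In [2], time-varying constraints are treated under a full Lipschitz condition on the gradients, with stated regret $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Theta_T})$. Contraction arguments give errors proportional to the movement of the solution [3]–[5], but for gradient methods they too need a full Lipschitz condition, which [1] does not impose. Nonsmooth games without shared constraints or communication are studied in [6], [7]. The squared tracking error $\tilde{\mathcal O}(1+T^{1/3}\Theta_T^{2/3})$ of [7] gives regret $\tilde{\mathcal O}(\sqrt T+T^{2/3}\Theta_T^{1/3})$ by the Cauchy–Schwarz inequality. The closest lower bound we know is in [8]. It concerns smooth unconstrained minimization in infinite dimension, by methods whose iterates stay in the span of past gradients.

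These works do not tell whether nonlinear constraints make the problem harder or only complicate its analysis. We show that they make it harder, even when actions are scalar, as in the Nash–Cournot example of [1]. With boundedly many gradient evaluations per round, we prove three results.

1. For affine constraints, regret $\mathcal O((1+\Theta_T)\log(T+1))$ and bounded violation are achievable.
2. For convex constraints with a Slater point, regret and violation $\mathcal O(\sqrt{T(1+\Theta_T)})$ are achievable.
3. The second rate is optimal for deterministic algorithms. One arbitrarily small quadratic term in a constraint suffices, provided the equilibrium moves slowly enough. A weaker polynomial lower bound holds for randomized algorithms.

The separation rests on the one-sided Lipschitz assumption of [1]. It allows a marginal cost to be arbitrarily steep in the player's own action, and the lower bound uses this freedom. On a polytope, however, it leaves enough structure to round the pseudo-gradient into a direction that makes a uniformly acute angle with the error.

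Several tools are borrowed. The lower bound uses a resisting oracle in the manner of [9], and Le Cam's two-point method. The affine algorithm uses conformal circuit decompositions [10]. It is related to proximity results for separable convex programs [11], sign-preserving rounding [12], and geometric step sizes for sharp problems [13]. The general algorithm combines centerpoint cuts [14], [15], weight sharing [16] and convex body chasing [17], [18].

Section II describes the problem and the two algorithms. Section III states and proves the main results. Section IV gives an example on which the algorithm of [1] has linear violation, and Section V concludes. The lemmas are proved in the Appendix.

***Notations.*** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the $\ell_1$ norm. $P_X$ is the projection onto $X$, and $[\cdot]_+$ is the componentwise positive part. For a sequence $(y_k)$ and a set $I$ of consecutive indices, $\mathrm{len}_I(y)=\sum_{k,k+1\in I}\|y_{k+1}-y_k\|$.

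## II. Problem formulation

### A. Online GNE seeking problem

Each of $n\ge2$ players chooses an action $x_i$ in a compact interval $\Omega_i$. Let $\Omega=\prod_i\Omega_i$, and let $\kappa$ be its diameter. Player $i$ holds a function $g_i:\mathbb R\to\mathbb R^r$. With $g(x)=\sum_ig_i(x_i)$, the feasible set is $\chi=\{x\in\Omega:g(x)\le0\}$. The cost of player $i$ in round $t$ is $J_i^t$, and the pseudo-gradient $F^t$ has entries $F_i^t=\partial J_i^t/\partial x_i$. We use the assumptions of [1], specialized to scalar actions.

**Assumption 1.** The set $\chi$ is nonempty, and the components of each $g_i$ are convex and differentiable. Each $J_i^t$ is convex and differentiable in $x_i$, and $|F_i^t|\le G$ on $\Omega$.

**Assumption 2.** There are $\mu,\ell>0$ such that, for all $t$, $i$ and $x,x'\in\Omega$,

(i) $\langle F^t(x)-F^t(x'),x-x'\rangle\ge\mu\|x-x'\|^2$;

(ii) $|F_i^t(x_i,x_{-i})-F_i^t(x_i,x'_{-i})|\le\ell\|x_{-i}-x'_{-i}\|$.

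**Assumption 3.** The communication graph is undirected and connected. Its diameter is $D$.

These assumptions make $F^t$ continuous and strongly monotone. By [19, Theorem 2.3.3], there is a unique $x^*(t)\in\chi$, the variational GNE, such that
$$\langle F^t(x^*(t)),x-x^*(t)\rangle\ge0\qquad\text{for all }x\in\chi.\tag{1}$$
Together with Assumption 2(i), this gives
$$\langle F^t(x),x-x^*(t)\rangle\ge\mu\|x-x^*(t)\|^2\qquad\text{for all }x\in\chi.\tag{2}$$

Following [1], the regrets and the violation of the actions $x(t)\in\Omega$ are
$$\mathcal R_i(T)=\sum_{t=1}^T\Big(J_i^t(x_i(t),x_{-i}^*(t))-J_i^t(x^*(t))\Big),\qquad \mathcal R_g(T)=\Big\|\Big[\sum_{t=1}^Tg(x(t))\Big]_+\Big\|.$$
We write
$$\mathcal R(T)=\max\{\mathcal R_1(T),\dots,\mathcal R_n(T),\mathcal R_g(T)\},\qquad\Theta_T=\sum_{t=1}^{T-1}\|x^*(t+1)-x^*(t)\|.$$
Since $|F_i^t|\le G$, $g$ is Lipschitz on $\Omega$, and $g(x^*(t))\le0$,
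$$\mathcal R(T)=\mathcal O(\mathcal E(T)),\qquad\text{where}\quad\mathcal E(T)=\sum_{t=1}^T\|x(t)-x^*(t)\|.\tag{3}$$

In a ***$K$-query algorithm***, round $t$ proceeds as follows. The players act. Each player $i$ then evaluates $F_i^t$ at no more than $K$ points of its choice, and exchanges one message with each neighbor. Nothing else about the costs is revealed. Player $i$ knows $\Omega_i$, $g_i$, $n$, $D$, $\mu$ and $\ell$. The algorithm of [1] is a deterministic $1$-query algorithm.

**Problem 1.** Find the smallest worst-case order of $\mathcal R(T)$, in terms of $T$ and $\Theta_T$, that a $K$-query algorithm can guarantee.

**Remark 1.** Some limit on access to the costs is needed to make this problem nontrivial. Players who could transmit entire functions would play $x^*(t-D)$ and obtain $\mathcal R(T)=\mathcal O(1+\Theta_T)$.

Our two algorithms share a schedule. In the first $D$ rounds, the players act arbitrarily and relay the endpoints of the $\Omega_i$. In the affine case they also relay the coefficients of the $g_i$. The remaining rounds are grouped into *steps*, where step $k\ge1$ consists of the $D$ rounds starting at $t_k=kD+1$.

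At the start of step $k$, all players hold the same point $q_k\in\Omega$. Player $i$ evaluates $F_i^{t_k}(q_k)$, and evaluates $g_i$ and $g_i'$ at its own coordinate of $q_k$. These numbers reach everyone by the end of the step, so all players can make the same update. A message contains $\mathcal O(n(r+1))$ numbers.

### B. An online distributed algorithm for affine constraints

Write $\chi=\{x:Bx\le b\}$, where the rows of $B$ include those defining the box $\Omega$. We say that $c$ *conforms* to $d$ if every nonzero entry of $Bc$ has the same sign as the corresponding entry of $Bd$. In particular, every nonzero $c_i$ then has the sign of $d_i$.

The vectors conforming to a given $d$ form a pointed polyhedral cone, and only finitely many such cones occur. Let $\mathcal C$ be the finite set of generators of their extreme rays, normalized by $\|c\|_1=1$. These are the *circuits* of $B$. Set
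$$M=\lceil 2n+8n^2\ell/\mu\rceil,$$
and let $\mathcal S$ be the set of sums of at most $M+n$ circuits, with repetition allowed.

For $h\ne0$, let $\zeta(h)$ be the point of least norm in
$$\mathrm{conv}\{v\in\mathcal S:\langle h,v\rangle>0\}.\tag{4}$$
This set does not contain $0$. It contains a circuit, because $h$ is a nonnegative combination of circuits. Hence $0<\|\zeta(h)\|\le1$. Define
$$\Phi(h)=\frac{\zeta(h)}{\|\zeta(h)\|},\qquad\Phi(0)=0,\qquad\sigma=\frac1M\min_{h\ne0}\|\zeta(h)\|\in(0,1].$$
The minimum exists because there are finitely many sets (4).

**Algorithm 1.** Start from a common $q_1\in\chi$ and $\gamma_1=1$. Group the steps into *phases* of $N=\lceil14/\sigma^2\rceil$ steps. During step $k$ of phase $j$, play $q_k$, and then set
$$q_{k+1}=P_\chi\big[q_k-\sigma\gamma_j\Phi(F^{t_k}(q_k))\big].\tag{5}$$
Call phase $j$ *fast* if the first iterates of phases $j$ and $j+1$ are at distance at least $7\gamma_j$, and *slow* otherwise. Set $\gamma_{j+1}=2\gamma_j$ after a fast phase, and $\gamma_{j+1}=\gamma_j/2+1/j^2$ after a slow phase.

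### C. An online distributed algorithm for convex constraints

From the data of step $k$, form the convex function
$$\varphi_k(x)=\begin{cases}\langle F^{t_k}(q_k),x-q_k\rangle+\mu\|x-q_k\|^2,&q_k\in\chi,\\ g^{l}(q_k)+\langle\nabla g^{l}(q_k),x-q_k\rangle,&q_k\notin\chi,\end{cases}$$
where $g^l$ is the first component of $g$ that is positive at $q_k$. By (2) and convexity,
$$\varphi_k(q_k)\ge0\ge\varphi_k(x^*(t_k)).\tag{6}$$

We use two known theorems.

- *Centerpoints* [14]. For every finite Borel measure on $\mathbb R^n$, there is a point such that each closed half-space containing it carries at least a fraction $1/(n+1)$ of the mass.
- *Convex body chasing* [17, Theorem 1.1]. There is a deterministic online rule that receives $z_0\in\mathbb R^n$ and nonempty compact convex sets $Z_1,Z_2,\dots$, and chooses $z_k\in Z_k$ after seeing $Z_k$. At every horizon, its path is at most $n$ times as long as the shortest path from $z_0$ visiting these sets in order.

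The queries are chosen using weights on grids of all scales. For $j\ge1$, let $V_j$ be the set of $v\in\mathbb Z^n$ such that $2^{-j}v$ is within $\ell_\infty$-distance $2^{-j}$ of $\Omega$. The *state* $(j,v)$ has location $P_\Omega(2^{-j}v)$ and prior weight $\pi(j,v)=2^{-j}/|V_j|$. Fix $\beta>1$ and $0<\vartheta<1$, depending only on $n$, such that
$$\varrho:=\beta\,\frac n{n+1}\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^n<1.$$

**Algorithm 2.** Start from $p_1=\pi$ and a common $z_0\in\Omega$. In step $k$, do the following.

1. Play $z_{k-1}$. Place the weights $p_k$ at the locations of their states, and let $q_k$ be a centerpoint of this measure, selected by a common rule. Necessarily $q_k\in\Omega$.
2. Say that a state *survives* if $\varphi_k$ is negative at its location. Set
$$p_{k+1}(j,v')=\pi(j,v')+\beta\sum_{v:\,(j,v)\text{ survives}}\vartheta^{\|v-v'\|_1}p_k(j,v).\tag{7}$$
3. Obtain $z_k$ by giving $Z_k=\{x\in\Omega:\varphi_k(x)\le0\}$ to the chasing rule.

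Both are deterministic $1$-query algorithms, and neither uses $T$ or $\Theta_T$. Their purpose is to establish rates, and we do not claim that they are computationally efficient.

## III. Main results

The lower bounds use $\Omega=[-1,1]^n$ and the two shared constraints
$$x_1+x_2\le0,\qquad\nu x_1^2+\sum_{i=1}^nx_i\le0,\qquad0\le\nu\le\tfrac12.\tag{8}$$
The first is a capacity shared by two players, and the second is shared by all. Each player's use of each resource is nondecreasing in its action, and $(-1,\dots,-1)$ is a Slater point.

**Theorem 1.** Let $0<\nu\le1/2$, $K,T\ge1$ and $0<\Theta\le\nu^2T$. Under constraints (8), call a cost sequence *admissible* if each $J_i^t$ depends only on $x_i$, Assumptions 1 and 2 hold with $\mu=1$ and $G=6$, and $\Theta_T\le\Theta$.

(i) If $n=4$, every deterministic $K$-query algorithm has an admissible sequence on which
$$\mathcal R(T)\ge\frac{2^{-K}}{54}\sqrt{T\Theta}.$$

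(ii) If $n=5$, every randomized $K$-query algorithm has a fixed admissible sequence on which, with probability at least $1/4$,
$$\mathcal R(T)\ge\frac{2^{-K}}{54}\,T^{1/4}\sqrt{\Theta}.$$

Both statements hold even if all actions and queries are chosen by a coordinator who knows (8), $T$ and $\Theta$ and sees every answer immediately.

In the next two theorems, the implied constants depend only on $n,D,\mu,\ell,G,\Omega$ and $g$.

**Theorem 2.** Under Assumptions 1–3, if every $g_i$ is affine, then Algorithm 1 satisfies
$$\mathcal R_i(T)\le G\,\mathcal E(T)=\mathcal O\big((1+\Theta_T)\log(T+1)\big)\quad\text{for all }i,\qquad\mathcal R_g(T)=\mathcal O(1).$$

**Theorem 3.** Under Assumptions 1–3, if $g(\bar x)<0$ componentwise for some $\bar x\in\Omega$, then Algorithm 2 satisfies
$$\mathcal E(T),\ \mathcal R(T)=\mathcal O\big(\sqrt{T(1+\Theta_T)}\big).$$

Together, the theorems show that the optimal rate jumps at $\nu=0$.

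**Corollary 1.** Fix $K\ge1$, $n=4$, a connected graph, $\mu=\ell=1$ and $G=6$. Let $\mathcal R^*_\nu(T,\Theta)$ be the minimax value of $\mathcal R(T)$ under (8), taken over deterministic $K$-query algorithms and over cost sequences satisfying Assumptions 1 and 2 with $\Theta_T\le\Theta$. There are $c,C>0$, independent of $T$ and $\Theta$, such that
$$\begin{aligned}c\,\Theta&\le\mathcal R^*_0(T,\Theta)\le C\,\Theta\log(T+1)&&\text{if }1\le\Theta\le T,\\ c\sqrt{T\Theta}&\le\mathcal R^*_\nu(T,\Theta)\le C\sqrt{T\Theta}&&\text{if }0<\nu\le\tfrac12\text{ and }1\le\Theta\le\nu^2T.\end{aligned}$$

*Proof.* Only the first inequality is not contained in the theorems. Give player 3 the cost $\frac12(x_3-u_t)^2$ with $u_t\in\{-1,0\}$, and give every other player the cost $\frac12(x_i+1)^2$. In the first $\min\{T,\lfloor\Theta\rfloor+1\}$ rounds, choose $u_t$ at distance at least $1/2$ from $x_3(t)$. Afterwards, keep it fixed. Then $\Theta_T\le\Theta$ and $\mathcal R_3(T)\ge\Theta/8$. ∎

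We now describe the games behind Theorem 1. Players 1 and 2 divide the first resource. Because of the quadratic term, a unit change in the price of the second resource shifts their shares by about $\varepsilon$, but changes their joint use of the second resource by only about $\varepsilon^2$. That price is set by the demand of the remaining players. They can conceal it by moving about $\varepsilon^2$ per round.

For $0<\varepsilon\le\nu/2$ and $\theta\in\{1,2\}$, put
$$\xi_\theta=\frac{\varepsilon}{\nu(1+\nu\theta)},\qquad\tau_\theta=\nu\xi_\theta^2.$$
A *game of type $\theta$* is specified by a width $\omega>0$ and numbers $w_3,\dots,w_n\in[-\frac12,\frac12]$ with $\sum_{i\ge3}w_i=-\tau_\theta$. Each cost depends only on the player's own action, and the derivatives are
$$F_1=x_1-4-\frac{2\varepsilon}\nu,\qquad F_2=x_2-4,\qquad F_i=x_i+P_{[-3,0]}\Big(\frac{x_i-w_i}\omega-\theta-w_i\Big)\quad(i\ge3).$$
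Thus $F_1$ and $F_2$ are the same in all these games. For $i\ge3$,
$$F_i=x_i-3\cdot\mathbf 1\{x_i<w_i\}\qquad\text{whenever }|x_i-w_i|\ge3\omega.\tag{9}$$

**Lemma 1.** (i) We have $\xi_1-\xi_2\ge\varepsilon/3$, $\ 0\le\tau_1-\tau_2\le2\varepsilon^2$ and $0\le\tau_\theta\le1/8$.

(ii) A game of type $\theta$ satisfies Assumptions 1 and 2 with $\mu=1$ and $G=6$. Its variational GNE is $(\xi_\theta,-\xi_\theta,w_3,\dots,w_n)$, with multipliers $(4+\xi_\theta-\theta,\ \theta)$.

(iii) Every action sequence $x(1),\dots,x(T)$ can be assigned a *bad type* $\theta\in\{1,2\}$ such that these actions give $\mathcal R(T)\ge T\varepsilon/9$ on every sequence of games of type $\theta$.

*Proof.* See Appendix A.

The next lemma is the reason why such concealment fails on a fixed polytope. It replaces the quadratic margin in (2) by a linear one.

**Lemma 2.** Under Assumptions 1 and 2, if every $g_i$ is affine, then
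$$\langle\Phi(F^t(q)),q-x^*(t)\rangle\ge\sigma\|q-x^*(t)\|\qquad\text{for all }q\in\chi.$$

*Proof.* See Appendix B.

When analyzing the algorithms, we repeat the last game after round $T$, so that the final step and phase are complete. This adds no path length. For Algorithm 1, let $E_j$ be the value of $\|x(t)-x^*(t)\|$ in the first round of phase $j$. Let $\Delta_j$ be $4/\sigma$ times the path length of $x^*$ from that round to the first round of phase $j+1$.

**Lemma 3.** Under the hypotheses of Theorem 2, every round of phase $j$ satisfies $\|x(t)-x^*(t)\|\le E_j+\gamma_j+2\Delta_j$. Moreover,
$$E_{j+1}\le\begin{cases}E_j-5\gamma_j+3\Delta_j&\text{if phase }j\text{ is fast},\\ \gamma_j+2\Delta_j&\text{if phase }j\text{ is slow}.\end{cases}$$

*Proof.* See Appendix C.

The last lemma says that a small ball can survive the cuts of Algorithm 2 for a long time only if it keeps moving.

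**Lemma 4.** In Algorithm 2, let $I$ be a set of consecutive steps, let $0<\delta\le1$, and let $y_k\in\Omega$ for $k\in I$. Suppose that $\varphi_k(x)<0$ whenever $k\in I$, $x\in\Omega$ and $\|x-y_k\|\le\delta$. Then
$$|I|\le C_0\Big(\log\frac2\delta+\frac{\mathrm{len}_I(y)}\delta\Big),$$
where $C_0$ depends only on $n$ and $\Omega$.

*Proof.* See Appendix D.

We can now prove the theorems.

**Proof of Theorem 1(i).** Take $\varepsilon=2^{-K}\sqrt{\Theta/T}/6\le\nu/2$ and $\omega=\varepsilon^2$. In each round we use
$$w_3=\rho-\tau_\theta/2,\qquad w_4=-\rho-\tau_\theta/2,$$
where $\rho$ is one of the $2^{2K+1}-1$ candidates $0,9\varepsilon^2,18\varepsilon^2,\dots$. All candidates lie in $[0,\Theta/(2T)]\subseteq[0,1/8]$, so $|w_i|\le1/2$. If $\theta$ is fixed, Lemma 1(ii) shows that the equilibrium moves by at most $\sqrt2\,\Theta/(2T)$ per round. Every such sequence is therefore admissible.

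We answer the queries without choosing $\theta$. At the start of each round, all candidates are available. Queries to players 1 and 2 have fixed answers. For a query to player $i\in\{3,4\}$ at a point with $i$th coordinate $x_i$, define the threshold
$$z=x_3+\tau_1/2\quad(i=3),\qquad z=-x_4-\tau_1/2\quad(i=4).$$
At most one candidate is within $4\varepsilon^2$ of $z$. Discard it, and keep the candidates on whichever side of $z$ has more of them.

By Lemma 1(i), for both types, $x_3-w_3$ differs from $z-\rho$ by at most $\varepsilon^2$ when $i=3$. Likewise, $x_4-w_4$ differs from $\rho-z$ by at most $\varepsilon^2$ when $i=4$. Hence (9) gives the same answer for all retained candidates and both types, and we return that answer.

From at least $2^{l+1}-1$ candidates, a query leaves at least $2^l-1$. At most $2K$ queries go to players 3 and 4, so some candidate remains at the end of the round. Use it as that round's $\rho$.

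This produces two admissible sequences, one of each type, on which the algorithm receives the same answers and therefore takes the same actions. By Lemma 1(iii), one of them gives $\mathcal R(T)\ge T\varepsilon/9=2^{-K}\sqrt{T\Theta}/54$. ∎

**Proof of Theorem 1(ii).** Take
$$a=\frac\Theta{3T},\qquad\varepsilon=\frac{2^{-K}\sqrt\Theta}{6\,T^{3/4}}\le\frac\nu2,\qquad\omega=\frac a{48\cdot2^{3K}T}.$$
In every round, draw $w_3$ and $w_4$ independently and uniformly from $[0,a]$, and set $w_5=-\tau_\theta-w_3-w_4$. Since $a\le1/12$, we have $|w_i|\le1/2$. The equilibrium moves by at most $\sqrt6\,a$ per round, so every realization is admissible.

Fix the random seed of the algorithm. Consider an *idealized run*, in which every query to a player $i\ge3$ is answered by $x_i-3\cdot\mathbf 1\{x_i<w_i\}$. Given the earlier answers, a round is a binary decision tree of depth at most $3K$. It has at most $2^{3K}$ leaves and fewer branching nodes. Each $w_i$ has density at most $1/a$. By (9) and a union bound, the true and idealized runs differ with probability at most $T\cdot2^{3K}\cdot6\omega/a=1/8$.

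A given leaf is reached exactly when $(w_3,w_4,w_5)$ lies in a product of intervals $I_3\times I_4\times I_5$. Its probability is $\psi(\tau_\theta)$, where, for $\tau\in\mathbb R$,
$$\psi(\tau)=\int_{-\tau-I_5}f,\qquad f=a^{-2}\,\mathbf 1_{I_3\cap[0,a]}*\mathbf 1_{I_4\cap[0,a]}.$$
The convolution of two interval indicators is $1$-Lipschitz, so $\psi'$ is $2a^{-2}$-Lipschitz. Hence
$$0\le\psi(\tau+s)\le\psi(\tau)+s\psi'(\tau)+s^2/a^2\qquad\text{for all }s.$$
Minimizing over $s$ gives Glaeser's inequality $|\psi'|\le2\sqrt\psi/a$. Thus $\sqrt\psi$ is $(1/a)$-Lipschitz, and Lemma 1(i) yields
$$\sum_{\text{leaves}}\sqrt{\psi(\tau_1)\psi(\tau_2)}=1-\frac12\sum_{\text{leaves}}\Big(\sqrt{\psi(\tau_1)}-\sqrt{\psi(\tau_2)}\Big)^2\ge1-\frac{2^{3K+1}\varepsilon^4}{a^2}\ge1-\frac1{144T}.$$

Let $Q_\theta$ be the law of the whole idealized transcript under type $\theta$. Applying this bound round by round gives
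$$A:=\sum\sqrt{Q_1Q_2}\ge\Big(1-\frac1{144T}\Big)^T\ge\frac{143}{144}.$$
The total variation distance between $Q_1$ and $Q_2$ is therefore at most $\sqrt{1-A^2}<1/8$.

Let $\mathcal B$ be the set of idealized transcripts whose actions have bad type 1. Then $Q_1(\mathcal B)+Q_2(\mathcal B^c)\ge7/8$. For the true runs, the probabilities of $\mathcal R(T)\ge T\varepsilon/9$ under the two types thus sum to at least $5/8$. This remains true after averaging over the seed. Hence, for some type and some fixed realization of the $w_i$, the probability over the seed is at least $1/4$. Finally, $T\varepsilon/9=2^{-K}T^{1/4}\sqrt\Theta/54$. ∎

**Proof of Theorem 2.** Let $J\le T$ be the number of phases that begin by round $T$, and note that $\sum_j\Delta_j\le4\Theta_T/\sigma$. For both fast and slow phases, Lemma 3 and the update of $\gamma_j$ give
$$E_{j+1}+4\gamma_{j+1}\le E_j+4\gamma_j-\gamma_j+3\Delta_j+4/j^2.$$
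Summing, we obtain
$$\sum_{j\le J}\gamma_j\le\kappa+11+3\sum_{j\le J}\Delta_j=\mathcal O(1+\Theta_T).\tag{10}$$

We have $\gamma_j\ge1/J^2$ for all $j\le J$, and a fast phase requires $7\gamma_j\le\kappa$. So any run of consecutive fast phases has length less than some $\Lambda=\mathcal O(\log(T+1))$.

If $i$ is the last slow phase before $j$, then $j-i\le\Lambda$, and Lemma 3 gives
$$E_j\le\gamma_i+3\sum_{l=i}^{j-1}\Delta_l.$$
If no slow phase precedes $j$, then $j\le\Lambda$ and $E_j\le\kappa+3\sum_{l<j}\Delta_l$. When we sum these bounds over $j$, each term is counted at most $\Lambda$ times. Therefore
$$\sum_{j\le J}E_j\le\Lambda\Big(\kappa+\sum_{j\le J}\gamma_j+3\sum_{j\le J}\Delta_j\Big).\tag{11}$$

By Lemma 3, $\mathcal E(T)\le D\kappa+DN\sum_{j\le J}(E_j+\gamma_j+2\Delta_j)$, so (10) and (11) give the regret bound. All actions after round $D$ lie in $\chi$, which gives $\mathcal R_g(T)=\mathcal O(1)$. ∎

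**Proof of Theorem 3.** Consider the steps that begin by round $T$, and put $u_k=x^*(t_k)$ and $e_k=\|z_k-u_k\|$. By (6), $u_k\in Z_k$. The chasing theorem shows that the path lengths of $(z_k)$ and $(u_k)$ sum to at most
$$U=(n+1)(1+\kappa+\Theta_T).$$
In particular, $(e_k)$ has total variation at most $U$.

Fix $0<s\le\kappa$. We first construct a path that satisfies the cuts with margin of order $s^2$ whenever $e_k\ge s$. Let $H$ bound $|\varphi_k|$ and the Lipschitz constant of $\varphi_k$ on $\Omega$. It can be chosen to depend only on $n,\mu,G,\Omega$ and $g$. Choose $c_1>0$ with $c_1\kappa^2\le1/2$ and $c_1H\le\mu/16$, and set
$$y_k=(1-c_1s^2)\,\frac{z_k+u_k}2+c_1s^2\,\bar x.$$
Suppose that $e_k\ge s$, and recall that $\varphi_k(z_k)\le0$ and $\varphi_k(u_k)\le0$.

- If $q_k\in\chi$, the quadratic term gives $\varphi_k((z_k+u_k)/2)\le-\mu s^2/4$. Hence $\varphi_k(y_k)\le-\mu s^2/8+c_1Hs^2\le-\mu s^2/16$.
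- If $q_k\notin\chi$, then $\varphi_k(y_k)\le c_1s^2\varphi_k(\bar x)\le c_1s^2\max_lg^l(\bar x)$, and this maximum is negative.

Thus there is a constant $c_2>0$, with $c_2\kappa^2\le1$, such that $\varphi_k$ is negative at all points of $\Omega$ within $\delta=c_2s^2$ of $y_k$.

Now consider the maximal intervals of steps on which $e_k\ge s$, and keep those containing a step with $e_k\ge2s$. Each of them, except possibly the first, accounts for a separate rise of $e_k$ by more than $s$. So there are at most $1+U/s$ of them. The path length of $(y_k)$ is at most $U$. Applying Lemma 4 to each interval gives
$$\#\{k:e_k\ge2s\}\le C_0\Big(\Big(1+\frac Us\Big)\log\frac2{c_2s^2}+\frac U{c_2s^2}\Big)\le\frac{C_1U}{s^2}.$$
Here $C_1$ is a constant, and we used $U\ge1$ and the boundedness of $s\log(2/(c_2s^2))$ on $(0,\kappa]$. For $s>\kappa$ the count is zero. It follows that
$$\sum_ke_k=2\int_0^\infty\#\{k:e_k\ge2s\}\,ds\le2\int_0^\infty\min\Big\{T,\frac{C_1U}{s^2}\Big\}ds=4\sqrt{C_1TU}.$$

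The point $z_k$ is played during step $k+1$, fewer than $2D$ rounds after $t_k$. Hence $\mathcal E(T)\le2D\kappa+D\sum_ke_k+2D\Theta_T$. Since $\Theta_T\le\kappa T$, we have $\Theta_T\le\sqrt{\kappa T\Theta_T}$, and (3) completes the proof. ∎

**Remark 2.** In the hard sequences, the multipliers and the costs of players 1 and 2 are constant in time. Theorem 1 therefore remains true if $\Theta_T$ also counts the movement of the multipliers.

**Remark 3.** In the proof of Theorem 1(i), $F^t$ is Lipschitz with constant $L=1+\varepsilon^{-2}$, which grows with $T/\Theta$. Assumption 2 permits this, but a full Lipschitz assumption with a fixed constant, as in [2], does not. For fixed $K$, the lower bound on these instances has order $\sqrt L\,\Theta$. The bound of Theorem 2 does not involve $L$.

**Remark 4.** The constant in Theorem 2 must depend on the constraint matrix. Replace $\nu x_1^2$ in (8) by $\varepsilon x_1$, and take $F_1=x_1-4-2\varepsilon$, $\xi_\theta=\varepsilon(1-\theta/2)$ and $\tau_\theta=\varepsilon\xi_\theta$. Lemma 1 still holds, by the same verification, and so does the proof of Theorem 1(i). With $K=\Theta=1$ and large $T$, this shows that the constant for the new matrix is at least of order $1/(\varepsilon\log(1/\varepsilon))$. A fixed curved constraint is hard at all large horizons because its tangent planes include such nearly degenerate systems for every small $\varepsilon$.

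## IV. An example

We now show that the violation bound in Theorem 1 and Corollary 1 of the arXiv version of [1] does not hold as stated, even for a static game with an affine constraint. None of our proofs uses that bound.

Take two players with consensus weights $a_{ij}=1/2$ and
$$\Omega_i=[-1,1],\qquad g_i(x_i)=x_i,\qquad J_i^t=\tfrac12x_i^2-3x_i.$$
All assumptions of [1] hold, and there is a Slater point. The variational GNE is $(0,0)$ with multiplier $3$, so $\Theta_T=0$. For a nonincreasing learning rate $0<\gamma(t)\le1$, the algorithm of [1] becomes
$$\begin{aligned}x_i(t+1)&=(1-\gamma(t))x_i(t)+\gamma(t)P_{[-1,1]}\big[x_i(t)-\gamma(t)\big(x_i(t)-3+\gamma(t)y_i(t)\big)\big],\\ y_i(t+1)&=\Big[(1-\gamma^2(t))\frac{y_1(t)+y_2(t)}2+\gamma(t)x_i(t)\Big]_+.\end{aligned}$$

Use the permitted initial values $x_i(1)=1$ and $y_i(1)=0$. If both $y_i(t)\le1/\gamma(t)$, then
$$y_i(t+1)\le\frac{1-\gamma^2(t)}{\gamma(t)}+\gamma(t)=\frac1{\gamma(t)}\le\frac1{\gamma(t+1)}.$$
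So the effective price $\gamma(t)y_i(t)$ never exceeds $1$, and $x_i(t)-3+\gamma(t)y_i(t)<0$ in every round. Consequently $x_i(t)=1$ for all $t$, and $\mathcal R_g(T)=2T$.

The analysis in [1] treats its scaled multiplier $y^*(t)$ as uniformly bounded. In this example it equals $3/\gamma(t)$, which is unbounded for a diminishing learning rate. On the same game, Algorithm 1 has logarithmic regret and bounded violation.

## V. Conclusions

For scalar-action games under the assumptions of [1], with boundedly many gradient evaluations per round, the shape of the shared constraints changes the attainable regret. Affine constraints allow regret linear in the path length, up to a logarithmic factor. For convex constraints with a Slater point, $\sqrt{T(1+\Theta_T)}$ is attainable. Deterministic algorithms cannot improve this rate in general, even with four players and one slightly curved constraint.

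Several questions remain open. Our randomized lower bound does not match the upper bound. The hard game has two shared constraints, and we do not know the optimal regret when a single nonlinear constraint is the only one. The dependence on the number of players, efficient implementations, and vector actions are also not settled here.

## VI. Appendix

### A. Proof of Lemma 1

(i) We have $\xi_1-\xi_2=\varepsilon/((1+\nu)(1+2\nu))\in[\varepsilon/3,\varepsilon]$ and $0<\xi_\theta\le\varepsilon/\nu\le1/2$. Hence $\tau_\theta\le1/8$, and
$$0\le\tau_1-\tau_2=\nu(\xi_1+\xi_2)(\xi_1-\xi_2)\le2\varepsilon^2.$$

(ii) Each $F_i$ is continuous and depends only on $x_i$. Moreover, $F_i-x_i$ is nondecreasing and $|F_i|\le6$ on $[-1,1]$. This gives Assumptions 1 and 2.

At the stated point, both constraints in (8) hold with equality. Put $\lambda_1=4+\xi_\theta-\theta>0$ and $\lambda_2=\theta$. Then
$$\begin{aligned}F_1+\lambda_1+\lambda_2(1+2\nu\xi_\theta)&=2\xi_\theta(1+\nu\theta)-2\varepsilon/\nu=0,\\ F_2+\lambda_1+\lambda_2&=0,\\ F_i+\lambda_2&=0\qquad(i\ge3),\end{aligned}$$
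where the last line uses $-\theta-w_i\in[-3,0]$. These are the Karush–Kuhn–Tucker conditions, and they imply (1) because the constraints are convex.

(iii) Define
$$Y_1=\sum_{t=1}^T(\xi_1-x_1(t)),\qquad Y_2=\sum_{t=1}^T(-\xi_2-x_2(t)),\qquad Y_3=\sum_{t=1}^T(x_1(t)+x_2(t)).$$
Their sum is $T(\xi_1-\xi_2)\ge T\varepsilon/3$, so one of them is at least $T\varepsilon/9$.

For either type, $\mathcal R_g(T)\ge Y_3$. For type 1, convexity gives $\mathcal R_1(T)\ge-F_1(\xi_1)Y_1$, where $-F_1(\xi_1)\ge4$. For type 2, it gives $\mathcal R_2(T)\ge(4+\xi_2)Y_2$. Assign bad type 1 if $\max\{Y_1,Y_3\}\ge T\varepsilon/9$, and bad type 2 otherwise. ∎

### B. Proof of Lemma 2

Write $F=F^t$ and $u=x^*(t)$. We first note that, if $x,x'\in\Omega$ and $c_i(x_i-x_i')\ge0$ for all $i$, then
$$\langle F(x)-F(x'),c\rangle\ge-\ell\,\|x-x'\|\,\|c\|_1.\tag{12}$$
Indeed, $F_i$ is nondecreasing in the scalar $x_i$, so $c_i(F_i(x)-F_i(x_i',x_{-i}))\ge0$. By Assumption 2(ii), $|F_i(x_i',x_{-i})-F_i(x')|\le\ell\|x-x'\|$. Summing over $i$ gives (12).

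Let $d=q-u$, which we may assume is nonzero, and let $s=\|d\|_1$. By Carathéodory's theorem, applied to the cone of vectors conforming to $d$,
$$d=\sum_{l=1}^{n'}\alpha_lc_l,\qquad n'\le n,\quad\alpha_l>0,$$
where each $c_l\in\mathcal C$ conforms to $d$. No cancellation occurs in any coordinate, so $\sum_l\alpha_l=s$. Furthermore,
$$u+\sum_l\alpha_l'c_l\in\chi\qquad\text{whenever }0\le\alpha_l'\le\alpha_l\text{ for all }l,\tag{13}$$
because each row of $B$ takes a value at this point between its values at $u$ and at $q$.

Round the coefficients down by setting
$$v=\sum_l\lfloor M\alpha_l/s\rfloor c_l,\qquad q'=u+\frac sMv.$$
Then $q'\in\chi$ by (13). Also $\|q-q'\|\le ns/M$ and $M/2\le M-n\le\|v\|_1\le M$. By (2),
$$\langle F(q'),v\rangle\ge\frac{\mu s}M\|v\|^2\ge\frac{\mu sM}{4n}.$$
Both $v$ and $q-q'$ conform to $d$, so (12) gives
$$\langle F(q),v\rangle\ge s\Big(\frac{\mu M}{4n}-n\ell\Big)>n\ell s,$$
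where the last inequality uses $M>8n^2\ell/\mu$.

Next, (1) and (13) give $\langle F(u),c_l\rangle\ge0$, so (12) yields $\langle F(q),c_l\rangle\ge-\ell s$. Thus all the vectors
$$v,\quad v+nc_1,\quad\dots,\quad v+nc_{n'}$$
belong to $\mathcal S$ and have positive inner product with $h=F(q)$. In particular, $h\ne0$.

Let $f_l\in[0,1)$ be the fractional part of $M\alpha_l/s$. Then
$$\frac Msd=v+\sum_lf_lc_l=\Big(1-\sum_l\frac{f_l}n\Big)v+\sum_l\frac{f_l}n(v+nc_l),$$
so $(M/s)d$ lies in the convex set (4). The point of least norm in that set satisfies $\langle\zeta(h),y\rangle\ge\|\zeta(h)\|^2$ for every $y$ in it. Therefore
$$\langle\Phi(h),d\rangle\ge\frac sM\|\zeta(h)\|\ge\sigma\|d\|.\qquad∎$$

### C. Proof of Lemma 3

Drop the phase index, and let $u$ be the equilibrium in the first round of the phase. Until the first round of the next phase, the equilibrium stays within $\sigma\Delta/4$ of $u$. Put $d_k=\|q_k-u\|$. Lemma 2, together with $\|\Phi\|\le1$ and $\sigma\le1$, gives
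$$\langle\Phi(F^{t_k}(q_k)),q_k-u\rangle\ge\sigma d_k-\sigma\Delta/2.$$
Since $u\in\chi$ and the projection in (5) is nonexpansive,
$$d_{k+1}^2\le d_k^2-\sigma^2\gamma\,(2d_k-\gamma-\Delta).$$

If $d_k\ge\gamma+\Delta$, the right side is at most $(d_k-\sigma^2\gamma/2)^2$. For $d_k\in[0,\gamma+\Delta]$, it is a convex function of $d_k$ whose values at both endpoints are at most $(\gamma+\Delta)^2$. Hence
$$d_{k+1}\le\max\{d_k-\sigma^2\gamma/2,\ \gamma+\Delta\}.$$
It follows that $d_k\le\max\{E_j,\gamma+\Delta\}$ throughout the phase, which proves the first claim. The distance $d'$ from $u$ after $N$ steps satisfies
$$d'\le\max\{E_j-7\gamma,\ \gamma+\Delta\},\qquad E_{j+1}\le d'+\Delta.\tag{14}$$

If the phase is slow, the triangle inequality gives $d'>E_j-7\gamma$. By (14), $d'\le\gamma+\Delta$, and so $E_{j+1}\le\gamma+2\Delta$.

If the phase is fast, then $E_j+d'\ge7\gamma$. By (14), either $d'\le E_j-7\gamma$, or else $d'\le\gamma+\Delta$ and hence $E_j\ge6\gamma-\Delta$. In both cases $d'\le E_j-5\gamma+2\Delta$, and so $E_{j+1}\le E_j-5\gamma+3\Delta$. ∎

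### D. Proof of Lemma 4

By convexity and (6), every surviving location $x$ satisfies $\langle\nabla\varphi_k(q_k),x-q_k\rangle<0$. Since $q_k$ is a centerpoint, the survivors carry at most a fraction $n/(n+1)$ of the total weight $m_k$. Also,
$$\sum_{v\in\mathbb Z^n}\vartheta^{\|v\|_1}=\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^n.$$
Thus (7) gives $m_{k+1}\le1+\varrho m_k$. As $m_1=1$, we have $m_k\le1/(1-\varrho)$ for all $k$.

Let $j\ge1$ be the smallest integer with $\sqrt n\,2^{-j}\le\delta$, so that $2^j\le2\sqrt n/\delta$. For a shift $w\in[0,1)^n$, set $v_k=\lfloor2^jy_k+w\rfloor$ coordinatewise. Then $v_k\in V_j$, and the location of $(j,v_k)$ is within $\delta$ of $y_k$. So $(j,v_k)$ survives step $k$ for every $k\in I$.

For a uniformly random shift, the mean of $\|v_{k+1}-v_k\|_1$ is $2^j\|y_{k+1}-y_k\|_1$. We can therefore fix $w$ so that
$$X:=\sum_{k,k+1\in I}\|v_{k+1}-v_k\|_1\le\frac{2n}\delta\,\mathrm{len}_I(y).$$

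At the first step of $I$, the weight of $(j,v_k)$ is at least its prior weight. Following the states $(j,v_k)$ through (7) to the last step of $I$ gives
$$\frac{2^{-j}}{|V_j|}\,\beta^{|I|-1}\,\vartheta^X\le\frac1{1-\varrho}.$$
Finally, $|V_j|=\mathcal O(2^{jn})$ and $j=\mathcal O(\log(2/\delta))$. Taking logarithms proves the lemma. ∎
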